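# Sharp lower bounds for the approximation error of fractional and collinear scaling trust region models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conic and fractional trust region models evaluate a quadratic at $h(s)s$, where $h$ is a scalar function of the step. We determine how accurate such models can be when $h$ is any continuous function, the model matrix is arbitrary, and a monotone outer scaling is allowed. At a nonstationary point of a $C^3$ function, the least uniform error on a ball of radius $\Delta$ is $(P+o(1))\Delta^3$, where the explicit constant $P$ measures the cubic form of the level set. Consequently, in three or more variables, the worst-case error for functions with an $L$-Lipschitz Hessian is exactly $L\Delta^3/6$, the same as for the Taylor quadratic. Among smooth functions of at least three variables with nonzero gradient and positively curved level sets, we classify those that admit a higher order at every point. An order above five occurs only for functions that are locally monotone transforms of conic functions.

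**Keywords:** Fractional model; Conic model; Trust region method; Lower bound; Fubini–Pick cubic form

## 1 Introduction

This paper concerns the local models used by trust region methods for the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad C(x)=0,\tag{1.1}$$

where $C$ has $m\ge0$ components. For a symmetric matrix $M$, write $M[u,v]=u^TMv$ and $M[u]=M[u,u]$. If $f$ is of class $C^3$ near the current point $x$, then

$$F(s):=f(x+s)-f(x)=g^Ts+\tfrac12H[s]+T(s)+o(\|s\|^3),\tag{1.2}$$

where $g$ is the gradient, $H$ is the Hessian and $T$ is a cubic form. Classical methods [2] replace $F$ by a quadratic

$$q(s)=g^Ts+\tfrac12B[s].\tag{1.3}$$

If $B=H$ and the Hessian is $L$-Lipschitz, the error on the ball $\|s\|\le\Delta$ is at most $L\Delta^3/6$.

Davidon [3] introduced the conic model $q(h(s)s)$ with $h(s)=1/(1-a^Ts)$. It was studied further by Sorensen [4] and applied to (1.1) by Sun and Yuan [5]. Zhu, Ni and Zeng [6] proposed the fractional model, in which

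$$h(s)=\frac{1+c^Ts}{(1-a^Ts)(1-b^Ts)}.\tag{1.4}$$

Zhu, Ni and Zhang [1] based a method for (1.1) on this model, on the ground that additional parameters give a better approximation of $f$. Other authors have applied nonlinear transformations to the values of a quadratic or conic function (see [7, 8]).

We ask how much can be gained by continuing in this direction. By a *model* of $f$ at $x$ we mean any function

$$\psi(s)=\varphi\bigl(q(h(s)s)\bigr),\qquad \|s\|\le\Delta.\tag{1.5}$$

Here $q$ is given by (1.3) with any symmetric $B$, the function $h$ is real and continuous on the ball, and $\varphi:R\to R$ is nondecreasing with $\varphi(0)=0$. The *error* of $\psi$ is $\sup_{\|s\|\le\Delta}|F(s)-\psi(s)|$.

Let $E(x,\Delta)$ be the infimum of the errors of all models. Let $E_0(x,\Delta)\ge E(x,\Delta)$ be the infimum when $\varphi$ is the identity. The data $B,h,\varphi$ may depend on $\Delta$, may use complete knowledge of $f$, and need satisfy no bounds. Put

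$$V=\{v:g^Tv=0\},\qquad P(x)=\min_{l\in R^n}\ \max_{v\in V,\ \|v\|\le1}\bigl|T(v)-(l^Tv)H[v]\bigr|.\tag{1.6}$$

We prove three results.

1. If $g\ne0$, both $E$ and $E_0$ equal $(P(x)+o(1))\Delta^3$ as $\Delta\to0$ (Theorem 3.1). For $n\ge3$, it follows that the Taylor bound $L\Delta^3/6$ cannot be improved even by a constant factor.
2. Suppose that $n\ge3$, $f$ is smooth, and at every point $g\neq0$ and $H$ is positive definite on $V$. We characterize the functions for which $E$ is everywhere of order higher than three, four or five (Theorem 3.2).
3. Near a nondegenerate unconstrained minimizer, a lower bound of order three persists for radii comparable to the Newton step. For $E_0$, it fails only when the conic model already has error $o(\Delta^3)$ (Theorem 3.3).

Upper bounds for the errors of quadratic models are well developed (see [9, 10]), but we know of no earlier lower bound for the class (1.5). For one fixed smooth model, the obstruction (1.6) can be seen by comparing Taylor coefficients. That argument does not cover the horizontal vectors of size $1/\Delta$ permitted by condition (1.20) of [1]. Counting parameters does not help either, since $h$ is a free function of $n$ variables. In fact, the lower bound becomes false if $h$ may be discontinuous at the single point $s=0$ (Example 4.5).

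The geometric ingredients are classical. When $H$ is nondegenerate on $V$, the restriction of $T$ to $V$, taken modulo the products $(l^Tv)H[v]$, represents the Fubini–Pick cubic form of the level set (see [11, 12]). We use the Maschke–Pick–Berwald theorem on its vanishing. Our lower bounds compare the cones of lines through $x$ that touch nearby level sets. Such cones have been used to characterize ellipsoids, for example by Bianchi and Gruber [13] and recently by Zawalski [14].

Section 2 shows that an accurate model must reproduce the critical values of $f$ along certain lines. Section 3 proves the three theorems, and Sect. 4 gives examples. All vector norms are Euclidean.

## 2 The critical values of a model along lines

The critical value of $q$ on a line through the origin does not depend on $h$. However, the map $s\mapsto h(s)s$ may fold the line and miss the critical point. The first lemma uses neighboring lines to exclude this.

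**Lemma 2.1** *Let $0<\sigma<1$ and $\eta=\sigma^2(1-\sigma)^2/20$. Let $w(t,\theta)$ and $\beta(\theta)$ be continuous for $|t|\le1$, $|\theta|\le\sigma$, with $w(0,\theta)=0$. Let $\varphi$ be nondecreasing, and suppose that*

$$M(t,\theta)=\varphi\bigl(-\theta w(t,\theta)+\tfrac12\beta(\theta)w(t,\theta)^2\bigr)$$

*differs from $M_0(t,\theta)=\frac12t^2-\theta t$ by at most $\eta$ on this rectangle. Then $\beta(\sigma)>0$ and*

$$\min_{|t|\le1}M(t,\sigma)=\varphi\Bigl(-\frac{\sigma^2}{2\beta(\sigma)}\Bigr).$$

*Proof* Put $r=(1+\sigma)/2$, and follow the polygonal path through $(0,\sigma)$, $(r,\sigma)$, $(r,-\sigma)$, $(0,-\sigma)$. The continuous function $-\theta+\beta w$ equals $-\sigma$ at the start and $\sigma$ at the end. It therefore vanishes at a point $(t_0,\theta_0)$ of the path. Thus $w(t_0,\theta_0)$ is a critical point of $w\mapsto-\theta_0w+\frac12\beta(\theta_0)w^2$.

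If $\beta(\theta_0)\le0$, then $t_0$ maximizes $M(\cdot,\theta_0)$. This is impossible, because

$$\max_{|t|\le1}M_0(t,\theta_0)-M_0(t_0,\theta_0)\ge\frac{(1+|\theta_0|)^2-(r+|\theta_0|)^2}{2}\ge\frac{1-\sigma}{4}>2\eta.$$

Hence $\beta(\theta_0)>0$, and $t_0$ minimizes $M(\cdot,\theta_0)$ with value $\varphi(-\theta_0^2/(2\beta(\theta_0)))$. Comparison with $M_0$ gives $(t_0-\theta_0)^2\le4\eta$. On the second segment of the path $t-\theta\ge(1-\sigma)/2$, and on the third $t-\theta\ge\sigma$. Both are excluded by the choice of $\eta$, so $\theta_0=\sigma$. □

Now suppose that $g\ne0$. Fix $e$ with $g^Te=1$, and let

$$\Omega=\{y\in V:\|y\|<|H[y]|\}.$$

For $y\in\Omega$ and small $\Delta$, put $u=y-\Delta e$. The function $t\mapsto F(tu)$ has a unique critical point near zero, namely $t=\Delta/H[u]+O(\Delta^2)$. Denote its critical value by $\mu_\Delta(y)$. By (1.2), this value is $-\Delta^2/(2H[u])+\Delta^3T(u)/H[u]^3+o(\Delta^3)$. Hence

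$$\mu_\Delta(y)=-\frac{\Delta^2}{2H[y]}+\Delta^3K(y)+o(\Delta^3),\qquad K(y)=\frac{T(y)}{H[y]^3}-\frac{H[y,e]}{H[y]^2},\tag{2.1}$$

uniformly on compact subsets of $\Omega$. Note that $K$ is odd.

**Lemma 2.2** *Let $S\subset\Omega$ be compact. There is $\delta>0$ with the following property. Suppose that $\Delta\le\delta$ and that a model has error $\varepsilon\le\delta\Delta^2$. Then, for $y\in S$, the number $R(y)=B[y-\Delta e]$ satisfies $R(y)H[y]>0$ and*

$$\Bigl|\mu_\Delta(y)-\varphi\Bigl(-\frac{\Delta^2}{2R(y)}\Bigr)\Bigr|\le\varepsilon.\tag{2.2}$$

*In particular, for $y,z\in S$ with $H[y]H[z]>0$,*

$$\mu_\Delta(z)-\mu_\Delta(y)>2\varepsilon\quad\Longrightarrow\quad R(z)>R(y).\tag{2.3}$$

*The number $\delta$ depends only on $S,e,H$ and a bound for the third derivatives of $F$ on a fixed ball.*

*Proof* Choose $\sigma<1$ such that $\|y\|<\sigma|H[y]|$ on $S$. For $y\in S$, set

$$\kappa=H[y],\qquad\lambda=\frac{\Delta^2}{\sigma^2\kappa},\qquad s(t,\theta)=\frac{t\Delta}{\sigma\kappa}\Bigl(y-\frac{\theta\Delta}{\sigma}e\Bigr).$$

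For small $\Delta$, the points $s(t,\theta)$ with $|t|\le1$, $|\theta|\le\sigma$ lie in the ball. Moreover, $F(s(t,\theta))/\lambda=M_0(t,\theta)+O(\Delta)$, uniformly for $y\in S$. We also have

$$q(h(s)s)=\lambda\bigl(-\theta w+\tfrac12\beta(\theta)w^2\bigr),$$

where $w=t\,h(s(t,\theta))$ and $\beta(\theta)=B[y-\theta\Delta e/\sigma]/\kappa$.

The function $r\mapsto\varphi(\lambda r)/\lambda$ is nondecreasing for either sign of $\lambda$. Thus, for small $\delta$, Lemma 2.1 applies to $\psi(s(t,\theta))/\lambda$. It gives $R(y)/\kappa>0$ and

$$\min_{|t|\le1}\frac{\psi(s(t,\sigma))}{\lambda}=\frac1\lambda\,\varphi\Bigl(-\frac{\Delta^2}{2R(y)}\Bigr).$$

The function $F(s(t,\sigma))/\lambda$ is strictly convex on $[-1,1]$. Its minimum is $\mu_\Delta(y)/\lambda$, attained at $t=\sigma+O(\Delta)$. The two minima differ by at most $\varepsilon/|\lambda|$, which proves (2.2). The monotonicity of $\varphi$ gives (2.3). □

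Thus an accurate model provides a quadratic polynomial on $V$ that orders points almost as $\mu_\Delta$ does. The next two lemmas draw conclusions from this ordering alone.

**Lemma 2.3** *Let $A$ be a quadratic form on $V$, and let $\mathcal O=-\mathcal O$ be a nonempty open subset of $\{y\in V:A[y]\ne0\}$. Let $R_j$ be polynomials of degree at most two on $V$. Suppose that $R_j(y)<R_j(z)$ for all large $j$ whenever $y,z\in\mathcal O$, $A[y]<A[z]$ and $A[y]A[z]>0$. After subtracting $R_j(0)$, multiplying by positive constants and passing to a subsequence, we have $R_j\to A$.*

*Proof* For large $j$, $R_j$ is nonconstant. Subtract its constant term and normalize its coefficient vector to have length one. A subsequence converges to a nonzero polynomial $R$, which satisfies the weak form of the assumed inequalities.

If $y,z\in\mathcal O$ and $A[y]=A[z]$, compare $y$ with $(1\pm t)z$ and let $t\to0$. This gives $R(y)=R(z)$. Taking $z=-y$ shows that $R$ has no linear part.

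Fix $y_0\in\mathcal O$. Every $y$ near $y_0$ has a positive multiple in $\mathcal O$ at which $A$ equals $A[y_0]$. Hence $R/A$ is constant near $y_0$, and so $R=cA$ on $V$. We have $c\neq0$, and the weak inequalities give $c>0$. It remains to divide by $c$. □

**Lemma 2.4** *Let $A$ be positive definite on $V\neq\{0\}$, and let $\mathcal O=\{y\in V:r_1<A[y]<r_2\}$ with $0<r_1<r_2$. Suppose that, uniformly on $\mathcal O$,*

$$Z_j=A+k_j+\delta_jW+o(\delta_j),$$

*where the $k_j$ are constants, $0<\delta_j\to0$, and $W$ is continuous. Suppose also that there are polynomials $R_j$ of degree at most two and numbers $\eta_j=o(\delta_j)$ such that*

$$Z_j(z)-Z_j(y)>\eta_j\quad\Longrightarrow\quad R_j(z)>R_j(y)\qquad(y,z\in\mathcal O).$$

*Then there is a polynomial $Q$ of degree at most two such that $W-Q$ is constant on each ellipsoid $A[y]=r$, $r_1<r<r_2$.*

*Proof* By Lemma 2.3, we may assume that $R_j\to A$. Fix $y,z\in\mathcal O$ with $A[y]=A[z]$. Put $d_j=(R_j(z)-R_j(y))/\delta_j$ and $z_j=(1+\lambda\delta_j)z$, where $\lambda\in R$. Then

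$$\begin{aligned}Z_j(z_j)-Z_j(y)&=\delta_j\bigl(2\lambda A[z]+W(z)-W(y)\bigr)+o(\delta_j),\\R_j(z_j)-R_j(y)&=\delta_j\bigl(2\lambda A[z]+d_j\bigr)+o(\delta_j).\end{aligned}$$

Whenever the first bracket is nonzero, the two left sides have the same sign for large $j$. Taking $\lambda$ on either side of the zero of that bracket gives $d_j\to W(z)-W(y)$.

On the set of all such pairs, the functions $(y,z)\mapsto Q(z)-Q(y)$ with $\deg Q\le2$ form a finite dimensional space. This space is closed under pointwise limits, so it contains $W(z)-W(y)$. □

Below, $Q_1$ and $Q_2$ denote the linear and quadratic parts of $Q$.

## 3 Optimal approximation error

We first determine the leading term of the error.

**Theorem 3.1** *If $f$ is of class $C^3$ near $x$ and $g\ne0$, then*

$$\lim_{\Delta\to0}\frac{E(x,\Delta)}{\Delta^3}=\lim_{\Delta\to0}\frac{E_0(x,\Delta)}{\Delta^3}=P(x).$$

*If $f$ is of class $C^4$ and $P(x)=0$, then $E_0(x,\Delta)=O(\Delta^4)$.*

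*Proof* *Upper bound.* For a vector $l$ and a quadratic form $J$, take

$$B[s]=H[s]-2(l^Ts)(g^Ts),\qquad h(s)=1+l^Ts+J[s]+O(\|s\|^3).$$

Direct expansion gives

$$q(h(s)s)=g^Ts+\tfrac12H[s]+(l^Ts)H[s]+(g^Ts)\bigl(J[s]-2(l^Ts)^2\bigr)+O(\|s\|^4).\tag{3.1}$$

Let $l$ attain the minimum in (1.6), and put $\Gamma(s)=T(s)-(l^Ts)H[s]$. Let $\Pi$ be the orthogonal projection onto $V$. The cubic form $\Gamma(s)-\Gamma(\Pi s)$ vanishes on $V$, so it equals $(g^Ts)G[s]$ for a quadratic form $G$. With $J[s]=G[s]+2(l^Ts)^2$, we obtain

$$F(s)-q(h(s)s)=\Gamma(\Pi s)+o(\|s\|^3).$$

For $f\in C^4$, the remainder is $O(\|s\|^4)$. This proves the upper bounds.

*Lower bound.* Suppose first that $H[v]=0$ on $V$. For $v\in V$ with $\|v\|\le1$, the values $\psi(\pm\Delta v)$ are both nonnegative or both nonpositive, according to the sign of $B[v]$. But $F(\pm\Delta v)=\pm\Delta^3T(v)+o(\Delta^3)$. The error is therefore at least $|T(v)|\Delta^3-o(\Delta^3)$, as required.

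In the remaining case, $\Omega$ is nonempty. Let $\alpha=\liminf E(x,\Delta)/\Delta^3$. Choose $\Delta_j\to0$ and models with errors $\varepsilon_j$ such that $\varepsilon_j/\Delta_j^3\to\alpha$. By (2.1), (2.3) and Lemma 2.3, the polynomials of Lemma 2.2 can be normalized so that, along a subsequence,

$$R_j(y)=A_j[y]+b_j^Ty,\qquad A_j\to H\text{ on }V,\qquad b_j\in V.$$

The normalization preserves (2.3).

Fix $y\in\Omega$ and $\alpha'>\alpha$. We compare $y$ with the nearly opposite point

$$z_j=-(1+\lambda\Delta_j)y,\qquad\lambda=2H[y]\bigl(K(y)+\alpha'\bigr).$$

By (2.1), for large $j$,

$$\mu_{\Delta_j}(z_j)-\mu_{\Delta_j}(y)=\Bigl(\frac{\lambda}{H[y]}-2K(y)+o(1)\Bigr)\Delta_j^3=(2\alpha'+o(1))\Delta_j^3>2\varepsilon_j.$$

Hence (2.3) gives

$$0<R_j(z_j)-R_j(y)=(2+\lambda\Delta_j)\bigl(\lambda\Delta_jA_j[y]-b_j^Ty\bigr).$$

Letting $j\to\infty$ and then $\alpha'\downarrow\alpha$, we find

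$$\limsup_{j\to\infty}\frac{b_j^Ty}{2\Delta_j}\le H[y]^2\bigl(K(y)+\alpha\bigr).\tag{3.2}$$

Apply (3.2) to $\pm y$, with $y$ running through a basis of $V$ contained in $\Omega$. It follows that $b_j/(2\Delta_j)$ is bounded. Let $\bar b$ be a limit point. Applying (3.2) to $\pm y$ for arbitrary $y\in\Omega$ now gives

$$\bigl|K(y)-\bar b^Ty/H[y]^2\bigr|\le\alpha.$$

With $l=He+\bar b$ and $v=y/H[y]$, this inequality reads $|T(v)-(l^Tv)H[v]|\le\alpha$.

The map $y\mapsto y/H[y]$ is an involution. It takes $\Omega$ onto $\{v\in V:\|v\|<1,\ H[v]\ne0\}$, which is dense in the unit ball of $V$. Therefore $P(x)\le\alpha$. □

*Remark 1* Write $J[s]=\sum_{i=1}^n\epsilon_i(c_i^Ts)^2$ with $\epsilon_i=\pm1$. The constant $P(x)$ is then attained by

$$h(s)=(1+l^Ts)\prod_{i=1}^n\bigl(1-(c_i^Ts)^2\bigr)^{-\epsilon_i}.$$

Thus extending (1.4) beyond $2n+1$ linear factors cannot reduce the leading term. If $H$ is positive definite on $V$, the matrix $B$ can also be taken positive definite, as [1] requires. It suffices to replace $l$ by $l-\tau g$ with $\tau$ large before choosing $J$.

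*Remark 2* At a feasible iterate of (1.1), the step is confined to the null space $N$ of the constraint Jacobian. The restriction of a model to $N$ is a model of $f$ restricted to $x+N$. So Theorem 3.1 applies with $N$ in place of $R^n$ whenever the reduced gradient is nonzero.

Next we ask which functions admit a higher order at every point. A dot denotes differentiation with respect to the level $c$. Near a given point, we say that a smooth function $f$ is

- of *type 3* if there is a smooth family $p_c$ of polynomials of degree at most two such that
$$p_{f(z)}(z)=0,\qquad\dot p_{f(z)}(z)<0\tag{3.3}$$
for all nearby $z$;
- of *type 4* if this family can be chosen with $\dot p_c=-a_c^2$, where $a_c$ is a smooth family of affine functions;
- of *type 5* if $f=\chi(p/a^2)$, where $p$ is a polynomial of degree at most two, $a$ is affine and nonzero near the point, and $\chi$ is smooth with $\chi'>0$.

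Type 3 means that the level sets are quadrics. The quotients $p/a^2$ are Davidon's conic functions.

We use the Maschke–Pick–Berwald theorem in the following form (see [11, Theorem II.4.5] and [14, Theorems 3.5 and 3.6]). *A connected smooth hypersurface in $R^n$, $n\ge3$, with definite second fundamental form lies in a quadric if it has third-order contact with some quadric at each of its points.*

**Theorem 3.2** *Let $n\ge3$, let $U\subset R^n$ be open, and let $f\in C^\infty(U)$. Suppose that at every point of $U$ we have $g\ne0$ and $H$ is positive definite on $V$. For each $\nu\in\{3,4,5\}$, the following are equivalent:*

(a) *$\liminf_{\Delta\to0}E(x,\Delta)/\Delta^\nu=0$ for every $x\in U$;*

(b) *$f$ is of type $\nu$ near every point of $U$;*

(c) *$E(x,\Delta)=O(\Delta^{\nu+1})$ for every $x\in U$.*

*For $\nu=5$, these conditions imply that $E(x,\Delta)=0$ for each $x\in U$ and all sufficiently small $\Delta$.*

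*Proof* Clearly (c) implies (a). Steps 1–4 prove that (a) implies (b), and Step 5 proves that (b) implies (c). Condition (a) for one value of $\nu$ implies (a) for the smaller values. We work in a small neighborhood with connected level sets. When a point $x$ is fixed, we shift the levels so that $f(x)=0$.

*Step 1. The case $\nu=3$.* Theorem 3.1 gives $T(v)=(l^Tv)H[v]$ on $V$ for some $l$. On the level set $F=0$ we have $g^Ts=-\frac12H[s]-T(s)+O(\|s\|^4)$. Hence, on this set,

$$g^Ts+\tfrac12H[s]-2(l^Ts)(g^Ts)=O(\|s\|^4).$$

This is third-order contact with a quadric. It holds at every point, so each level set lies in a quadric.

We need uniqueness of this quadric. Suppose that a quadratic form $D[s]$ is $O(\|s\|^5)$ on $F=0$. Parametrize the level set by $s=v+\gamma(v)e$, where $v\in V$ and $\gamma(v)=-\frac12H[v]+O(\|v\|^3)$. The terms of degrees two, three and four in $v$ give successively $D[v]=0$, $D[v,e]=0$ and $D[e]=0$. Thus $D=0$.

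Consequently, exactly one polynomial of degree at most two has gradient $g$ at $x$ and is $O(\|s\|^5)$ on the level set. Every polynomial of degree at most two that vanishes on the level set is a multiple of it. Its coefficients solve a consistent linear system of full column rank whose entries depend smoothly on $x$.

Moving $x$ along a curve transversal to the level sets therefore gives a smooth family with $p_{f(z)}(z)=0$. Differentiation gives $\nabla p+\dot p\,\nabla f=0$. Hence $\dot p=-1$ on the curve, and (3.3) holds nearby.

*Step 2. Further terms of the critical value.* Regard $p_c$ as a quadratic form on $R^{n+1}$, and affine functions as linear forms. Put $X=(1,x)$, $\bar u=(0,u)$ and $k=-\dot p[X]/2>0$, omitting the subscript when $c=0$. Differentiating the identity in (3.3) once and twice gives

$$p[X]=0,\qquad p[X,\bar u]=kg^Tu,\qquad p[\bar v]=kH[v]\quad(v\in V).$$

In particular, $p$ has signature $(n,1)$. Define

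$$\Lambda_c[u]=p_c[X]p_c[\bar u]-p_c[X,\bar u]^2.$$

At $c=0$, we have $\Lambda[u]=-k^2(g^Tu)^2$ and

$$\begin{aligned}\dot\Lambda[u]&=\dot p[X]p[\bar u]-2p[X,\bar u]\dot p[X,\bar u],\\\ddot\Lambda[u]&=\ddot p[X]p[\bar u]+2\bigl(\dot p[X]\dot p[\bar u]-\dot p[X,\bar u]^2\bigr)-2p[X,\bar u]\ddot p[X,\bar u].\end{aligned}\tag{3.4}$$

Let $A=-\dot\Lambda$ and $D=-\ddot\Lambda/2$. On $V$ we have $A=2k^2H$. We may therefore choose $e$ with $g^Te=1$ and $A[v,e]=0$ for all $v\in V$.

Take $u=y-\Delta e$ and $\mu=\mu_\Delta(y)$. The polynomial $t\mapsto p_\mu(x+tu)$ and its derivative vanish at the critical point. Thus $\Lambda_\mu[u]=0$, which gives

$$-k^2\Delta^2/\mu=A[u]+\mu D[u]+O(\mu^2).$$

Since $\mu=O(\Delta^2)$, it follows that $\mu=-k^2\Delta^2/A[y]+O(\Delta^4)$. Therefore

$$Z(y):=-\frac{k^2\Delta^2}{\mu_\Delta(y)}=A[y]+\Delta^2A[e]-k^2\Delta^2\frac{D[y]}{A[y]}+2k^2\Delta^3\frac{D[y,e]}{A[y]}+O(\Delta^4).\tag{3.5}$$

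This holds uniformly on any shell $r_1\le A[y]\le r_2$ contained in $\Omega$, and such shells exist because $H$ is positive definite on $V$. On the shell, $-\mu_\Delta$ is comparable to $\Delta^2$. Hence (2.3) gives the ordering required in Lemma 2.4, with tolerance $O(\varepsilon/\Delta^2)$.

If (a) holds with $\nu=4$, apply that lemma along a sequence of models with errors $o(\Delta_j^4)$, taking $\delta_j=\Delta_j^2$. The even parts show that $k^2D/r+Q_2$ is a multiple of $A$ on $V$ for every $r\in(r_1,r_2)$. Using two values of $r$, we get

$$\ddot\Lambda=\rho\dot\Lambda\quad\text{on }V\tag{3.6}$$

for some number $\rho$.

If (a) holds with $\nu=5$, the terms of order $\Delta^2$ in (3.5) are constant by (3.6). Apply the lemma with $\delta_j=\Delta_j^3$. The odd parts give $2k^2D[y,e]/r=Q_1(y)$ for every $r\in(r_1,r_2)$, so $D[y,e]=0$ on $V$. Thus

$$\ddot\Lambda[u]-\rho\dot\Lambda[u]\ \text{ is a constant multiple of }(g^Tu)^2\text{ on }R^n.\tag{3.7}$$

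*Step 3. The case $\nu=4$.* By (3.4) and (3.6), the form $\dot p[X]\dot p[Y]-\dot p[X,Y]^2$ is a multiple of $p[Y]$ for $Y=\bar v$, $v\in V$. Neither form changes when a multiple of $X$ is added to such a $Y$. The relation therefore holds whenever $p[X,Y]=0$, and it holds at every point of the level set.

Choose linear coordinates in which $p=-\xi_0^2+\|\xi\|^2$. The points of the level set are then represented by multiples of $(1,\omega)$, where $\omega$ ranges over a connected open subset of the unit sphere. Put $r(\xi)=(-\dot p[(1,\xi)])^{1/2}$. For $X=(1,\omega)$ and $Y=(0,u)$ in these coordinates,

$$\nabla^2r(\omega)[u]=\frac{\dot p[X]\dot p[Y]-\dot p[X,Y]^2}{r(\omega)^3}.$$

For $u\perp\omega$, this is a multiple of $\|u\|^2$. Hence the spherical Hessian of $r$ is a scalar multiple of the identity at each point.

We now use the classical argument for umbilical hypersurfaces. The map $\Psi=\operatorname{grad}r+r\omega$, formed with the spherical gradient, satisfies $d\Psi=\tau\,d\omega$ for a function $\tau$. Since the sphere has dimension at least two, equality of mixed derivatives forces $\tau$ to be constant. Hence $\Psi=\tau\omega+w$ with $w$ constant, and $r=\omega^T\Psi=\tau+w^T\omega$.

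It follows that $\dot p_c+a_c^2$ vanishes on the level set $f=c$ for some affine function $a_c$. By Step 1,

$$\dot p_c=\lambda_cp_c-a_c^2.$$

Choose $a_c$ positive on the level set, where it then equals $\sqrt{-\dot p_c}$. Interpolation at $n+1$ affinely independent points of the level set, chosen smoothly in $c$, shows that $a_c$ is smooth in $c$. So is $\lambda_c$. Multiplying $p_c$ by $\exp(-\int\lambda_c\,dc)$ shows that $f$ is of type 4.

*Step 4. The case $\nu=5$.* Apply Step 2 to a family with $\dot p_c=-a_c^2$. Then $\ddot p=-2a\dot a$, and (3.4) gives

$$\ddot\Lambda[u]-\frac{2\dot a(X)}{a(X)}\dot\Lambda[u]=2p[X,\bar u]\bigl(a(X)\dot a(\bar u)-\dot a(X)a(\bar u)\bigr).$$

Restriction to $V$ shows that $\rho=2\dot a(X)/a(X)$. By (3.7), the linear form $a(X)\dot a-\dot a(X)a$ is a multiple of $p[X,\cdot]$ on the vectors $\bar u$. Both forms vanish at $X$, so this relation holds on $R^{n+1}$.

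Suppose that $a$ and $\dot a$ are independent. Since $a(X)\ne0$, the form $p[X,\cdot]$ then lies in their span for every point $X$ of the level set. This is impossible, because these points span $R^{n+1}$ and $p$ is nondegenerate.

Hence $\dot a_c$ is a multiple of $a_c$ for every $c$, and $a_c=b(c)a_0$ for a nonvanishing function $b$. Therefore

$$p_c=p_0-a_0^2\int_0^cb(t)^2\,dt.$$

Solving $p_{f(z)}(z)=0$ for $f(z)$ shows that $f$ is of type 5.

*Step 5. The upper bounds.* For type 3, equation (3.3) gives $p_0(x+s)=\omega(s)F(s)$ with $\omega$ smooth and $\omega(0)>0$. The cubic terms on $V$ satisfy

$$\omega(0)T(v)+\tfrac12(\nabla\omega(0)^Tv)H[v]=0.$$

Thus $P(x)=0$, and Theorem 3.1 gives (c).

For type 5, write $a(x+s)=a(x)(1-l^Ts)$ and $w=s/(1-l^Ts)$. Since $1/(1-l^Ts)=1+l^Tw$, the quotient $(p/a^2)(x+s)$ is a polynomial of degree at most two in $w$. Subtracting its constant term and multiplying by a positive number puts it in the form (1.3). These operations can be absorbed into $\chi$, which we extend monotonically outside a small interval. Hence $F$ is itself a model on small balls.

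For type 4, put $\tau=\dot a_0(x)/a_0(x)$. Expanding the identity in (3.3) with respect to $c$ gives

$$(p_0/a_0^2)(x+s)=F(s)+\tau F(s)^2+O\bigl(\|s\|F(s)^2\bigr).$$

Let $\chi$ be the local inverse of $c\mapsto c+\tau c^2$ at zero. By the preceding paragraph, $\psi_0(s)=\chi((p_0/a_0^2)(x+s))$ is a smooth model. It satisfies $F-\psi_0=O(\|s\|F^2)=O(\|s\|^3)$.

Put $d(s)=s^T\nabla\psi_0(s)$. Since $\nabla d(0)=g$, the pair $(\Pi s,d(s))$ is a local coordinate system. On $d=0$ we have $F=O(\|s\|^2)$, and so $F-\psi_0=O(\|s\|^5)$. Integrating the derivative of $F-\psi_0$ with respect to $d$ yields

$$F(s)-\psi_0(s)=\zeta(s)d(s)+O(\|s\|^5),$$

where $\zeta$ is smooth and $\zeta(s)=O(\|s\|^2)$. The function $\psi_0((1+\zeta(s))s)$ is again a model, and it equals

$$\psi_0(s)+\zeta(s)d(s)+O(\|s\|^6)=F(s)+O(\|s\|^5).$$

This proves (c). □

So far the center has been fixed while $\Delta\to0$. In the final stage of an algorithm, the gradient and the step tend to zero together. The next theorem treats this case.

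**Theorem 3.3** *Let $f$ be of class $C^3$ near $x_*$, with $\nabla f(x_*)=0$, positive definite Hessian $H_*$ and cubic term $T_*$. Fix $r_0>0$, and put $\Delta(x)=r_0\|x-x_*\|$ for $x\neq x_*$.*

(i) *If $T_*(s)=(l^Ts)H_*[s]$ for some $l$, there are conic models with error $o(\Delta(x)^3)$ as $x\to x_*$.*

(ii) *Otherwise, $\liminf_{x\to x_*}E_0(x,\Delta(x))/\Delta(x)^3>0$.*

(iii) *If $T_*$ is not of the form $(l^Ts)H_*[s]+(d^Ts)^3$, then also $\liminf_{x\to x_*}E(x,\Delta(x))/\Delta(x)^3>0$.*

*Proof* For (i), use (3.1) with $h(s)=1/(1-l^Ts)$. The remainders in (1.2) and (3.1) are uniform near $x_*$. The claim follows from $g=O(\Delta(x))$, $H\to H_*$ and $T\to T_*$. This covers $n=1$, so let $n\ge2$.

Suppose that $x_j\to x_*$ and that there are models at $x_j$ with errors $o(\Delta(x_j)^3)$. Let $g_j,H_j$ be the gradient and Hessian at $x_j$. The number $\rho_j=(g_j^TH_j^{-1}g_j)^{1/2}$ is comparable to $\Delta(x_j)$.

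Fix a unit vector $e$, and choose matrices $L_j$ with $L_j^TH_jL_j=I$ and $L_j^Tg_j=\rho_je$. Along a subsequence, $L_j\to L_*$ with $L_*^TH_*L_*=I$. Put $\widetilde T(s)=T_*(L_*s)$. Then, uniformly on bounded sets,

$$F_j(s):=\frac{f(x_j+\rho_jL_js)-f(x_j)}{\rho_j^2}=e^Ts+\tfrac12\|s\|^2+\rho_j\widetilde T(s)+o(\rho_j).$$

The rescaled models have the form (1.5) and have errors $o(\rho_j)$ on a fixed ball. The third derivatives of the $F_j$ are uniformly bounded. Hence Lemma 2.2 applies for all large $j$, with one fixed small $\Delta$, on the shell $y\perp e$, $2\le\|y\|\le3$.

For $u=y-\Delta e$, the critical value is

$$\mu_j(y)=-\frac{\Delta^2}{2\|u\|^2}+\rho_j\frac{\Delta^3\widetilde T(u)}{\|u\|^6}+o(\rho_j).$$

Therefore

$$Z_j(y):=-\frac{\Delta^2}{2\mu_j(y)}=\|y\|^2+\Delta^2+2\Delta\rho_jW(y)+o(\rho_j),\qquad W(y)=\frac{\widetilde T(y-\Delta e)}{\|y\|^2+\Delta^2}.$$

If the outer scalings are the identity, (2.2) gives $Z_j=R_j+o(\rho_j)$. Then $W$ is a limit of polynomials of degree at most two, and so is a polynomial. Its degree is at most one by its definition. Homogenizing shows that $\|s\|^2$ divides $\widetilde T(s)$, which proves (ii).

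In general, Lemma 2.4 gives a polynomial $Q$ such that $W-Q$ is constant on each sphere $\|y\|^2=r$, $4<r<9$. Write

$$\widetilde T(y+\gamma e)=T_3(y)+\gamma T_2(y)+\gamma^2T_1(y)+\gamma^3T_0,$$

where $T_i$ is homogeneous of degree $i$. The odd parts give $T_3+\Delta^2T_1=(\|y\|^2+\Delta^2)Q_1$, so $T_3=\|y\|^2T_1$. The even parts show that $\Delta T_2+(r+\Delta^2)Q_2$ is a multiple of $\|y\|^2$ for every such $r$. Hence $T_2=\tau\|y\|^2$ for some $\tau$, and

$$\widetilde T(y+\gamma e)=(T_1(y)+\tau\gamma)(\|y\|^2+\gamma^2)+(T_0-\tau)\gamma^3.$$

Returning to the original coordinates proves (iii). □

## 4 Examples

**Example 4.1 (The Taylor bound is optimal)** Let $n\ge3$, $L>0$ and

$$f(x)=x_1+\tfrac12\|x\|^2+\frac L6(x_2^3-3x_2x_3^2).$$

The Hessian is $L$-Lipschitz and equals $I$ at the origin. Consider the three unit vectors in the $(x_2,x_3)$-plane with angles $0$ and $\pm2\pi/3$. They lie in $V$, their sum is zero, and $T=L/6$ at each of them. For every $l$, one of them satisfies $l^Tv\le0$. Hence $P(0)=L/6$.

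The function $t^{-3}f(tx)$, $t>0$, also has an $L$-Lipschitz Hessian. Its least error at radius $\Delta$ is $t^{-3}E(0,t\Delta)$, which tends to $L\Delta^3/6$ as $t\to0$. Together with Taylor's theorem, this gives, for every $\Delta>0$,

$$\sup_fE(0,\Delta)=\frac{L\Delta^3}{6},\tag{4.1}$$

where the supremum is over smooth functions on $R^n$ with an $L$-Lipschitz Hessian.

**Example 4.2 (A separable convex function)** Let $n\ge3$, $f(x)=\sum_ie^{x_i}$ and $x=0$. The maximum in (1.6) is a convex function of $l$ that is invariant under permutations. By averaging, we may take $l$ parallel to $g$, so that $l^Tv=0$ on $V$.

At a critical point of $\sum v_i^3$ on the unit sphere of $V$, the coordinates take two values. If $k$ of them are positive, the critical value is $(n-2k)/\sqrt{nk(n-k)}$. Thus

$$P(0)=\frac{n-2}{6\sqrt{n(n-1)}}.$$

The corresponding constant for the Taylor quadratic is $1/6$. The best relative reduction of the leading error is therefore only $3/(2n)+O(n^{-2})$.

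**Example 4.3 (Orders four and five occur)** Let $n\ge3$ and $p(x)=x_1+\frac12\|x\|^2$. Define $f$ near the origin by $f(0)=0$ and $p_{f(x)}(x)=0$, using one of the families

$$p_c=p-c(1+x_2),\qquad\qquad p_c=p-c-c^2x_2-\tfrac13c^3x_2^2.$$

Both functions satisfy the assumptions of Theorem 3.2 near the origin. By Step 1 of its proof, each $p_c$ is determined by the function up to a factor.

The first function is of type 3. It is nowhere of type 4, because $1+x_2+\lambda p_c$ is never the square of an affine function. The second is of type 4, since $\dot p_c=-(1+cx_2)^2$. It is nowhere of type 5, because its polynomials $p_c$ span a space of dimension four on every interval of levels, whereas type 5 allows only dimension two.

Apply Theorem 3.2 to every small open subset. The least errors are $O(\Delta^4)$ and $O(\Delta^5)$, respectively, at every point near the origin. These orders are exact on dense sets of points.

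**Example 4.4 (A test function from [1])** The objective of Problem 9 in [1] is

$$f(x)=\sum_{i=1}^{n/2}\frac{x_{2i-1}^2+x_{2i}^2}{(1-x_{2i-1})^2}.$$

Consider it without constraints, with $n\ge4$. At its minimizer $x_*=0$, we have $H_*=2I$ and $T_*=2\sum s_{2i-1}(s_{2i-1}^2+s_{2i}^2)$.

Suppose that $T_*=2(l^Ts)\|s\|^2+(d^Ts)^3$, and restrict to the first four variables. Since $T_*$ vanishes on the $(s_2,s_4)$-plane, both linear forms vanish there. The coefficients of $s_2^2$ and $s_4^2$ then give $l^Ts=s_1$ and $l^Ts=s_3$, a contradiction. So Theorem 3.3(iii) applies, although each summand of $f$ is conic.

**Example 4.5 (Continuity is necessary)** Let $H$ be positive definite, and take $B=H/2$. Then $q(s)<F(s)$ for small $s\ne0$. The quadratic equation $q(hs)=F(s)$ therefore has exactly one root $h(s)>1$, and this root is continuous on the punctured ball. Thus the error can be made zero if continuity is dropped at $s=0$ alone. This applies in particular to Examples 4.1 and 4.2.

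## 5 Conclusions

For a particular function, the scaling factor of a fractional model can reduce the error at a nonstationary point, but only as far as $(P(x)+o(1))\Delta^3$. In three or more variables, no continuous scaling factor and no monotone outer scaling improves the worst-case Taylor bound. Under the assumptions of Theorem 3.2, a higher order at every point requires quadric level sets. An order above five requires a function that a monotonically scaled conic model already represents exactly.

These results concern uniform approximation on balls, including balls in the null space of the constraints at a feasible iterate. They do not bound iteration counts, and they do not contradict the numerical gains reported in [1]. At an infeasible iterate, the linearized constraints define an affine subspace that misses the origin. The best error on such a subspace is not determined here.
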